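\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{hyp}{\bf Assumption}
\newtheorem{example}{\bf Example}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}
\begin{document}

\begin{frontmatter}
\title{Two-Step Contraction-Based NMPC for Nonholonomic Driftless Systems With Generic Actuator Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Model Predictive Control, Nonholonomic Systems, Contraction, Minimal Prediction Horizon.
\end{keyword}

\begin{abstract}
Contraction-based Nonlinear Model Predictive Control (NMPC) rests on the expectation that a freely chosen penalty can be contracted within a few steps. This paper determines how many steps are needed for smooth driftless systems whose Lie brackets of length at most $r$ span the state space. The penalty is any proper $C^2$ function whose only critical point is a nondegenerate minimum at the target. After a generic, arbitrarily small, state-dependent change of the actuator gains, two steps suffice, whatever the dimension, the value of $r$, the sampling period and the input bounds. With a stage cost that is sufficiently flat at zero input, the two-step NMPC is globally asymptotically stabilizing without terminal constraint. If the gains cannot be changed, the exact worst-case horizon is $\max\{2,2r-4\}$ for $r\ge2$. A tractor with any number of trailers needs only two steps with its original gains.
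\end{abstract}
\end{frontmatter}

\section{Introduction}
A function $W$ has the contraction property if, from every state, some admissible control reduces it by a fixed factor within $N$ steps. This property, or a close variant, replaces the usual terminal ingredients in a number of NMPC formulations \cite{Kothare,Alamir16,Noroozi,Furnsinn,Polver,Alamir25}. These works take it as an assumption, so their usefulness depends on which pairs $(W,N)$ satisfy it.

Alamir \cite{Alamir16} argues that $N$ is usually much shorter than the time needed to reach a terminal set, and conjectures that any positive penalty can be used. The supporting example is a three-dimensional nonholonomic system for which $N=3$ suffices however weak the second actuator is. The present paper asks how general this phenomenon is. Which systems admit a horizon that depends neither on the penalty nor on the strength of the actuators, and how short can it be?

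For general nonholonomic systems, existing results give long horizons. Without terminal ingredients, quadratic costs can fail for every horizon \cite{Muller,Rosenfelder}. Costs tailored to a homogeneous approximation give local stability for a sufficiently long, unspecified horizon \cite{CGW,Rosenfelder,Krendelsberger}. With $n$ states and $m$ sampled inputs, a terminal equality constraint cannot be feasible on an open set unless $N\ge n/m$. Lyapunov functions based on Lie brackets \cite{Motta,Fusco} are decreased by commutator maneuvers, which use $3\cdot2^{r-1}-2$ moves for a nested bracket of length $r$.

The results below concern smooth driftless systems whose degree of nonholonomy is at most $r$. The penalties are {\em regular}: proper, of class $C^2$, and with a nondegenerate minimum as only critical point.
\begin{enumerate}
\item Multiply each input by a smooth state-dependent gain close to one. For almost every choice in an explicit finite-dimensional family of gains, {\em every} regular penalty has the contraction property with $N=2$. With a sufficiently flat stage cost, a two-step NMPC with $2m$ decision variables is then asymptotically stabilizing on the whole domain of the penalty (Proposition \ref{prop2}).
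\item With the original gains, the same conclusions hold for $N=\max\{2,2r-4\}$, and this number cannot be lowered for any $r\ge2$ (Proposition \ref{prop4}).
\item Among analytic control-affine systems, every regular penalty can be decreased within a horizon independent of the sampling period and the input bounds exactly when there is no drift and the Lie algebra rank condition holds off the origin (Proposition \ref{prop5}).
\end{enumerate}
Thus the conjecture of \cite{Alamir16} holds in a strong form for these systems and penalties. Read as a claim that every penalty has the contraction property for every stabilizable system, it is false (Example \ref{ex1}).

Several ingredients come from earlier work. Perturbing an out-and-back trajectory is the idea behind Coron's return method \cite{Coron92} and Sontag's generic loops \cite{Sontag}, and it is visible in the three-move sequence of \cite{Alamir16}. The loops of \cite{Coron92,Sontag} control all $n$ directions, which takes at least $n$ parameters. Contraction concerns a single direction, and this is why the dimension disappears here. Inputs with two constant pieces are used in \cite{Tsinias}, under Lie algebraic conditions on the function to be decreased. Generic inputs and feedbacks are known to give controllable linearizations \cite{Sontag,Coron94}; Section \ref{secgains} gives a direct proof of the finite-dimensional version of this principle that is needed for actuator gains. Increasing stage weights are borrowed from \cite{Alamir18}.

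Section \ref{secdef} fixes the notation and the assumptions. Section \ref{secform} gives the formulation and its stability proof. Section \ref{secgains} reduces the horizon to two, and Section \ref{seclimits} contains the lower bounds. Section \ref{secex} treats a vehicle with trailers and Section \ref{secconc} concludes.

\section{Definitions and notation}\label{secdef}
Consider the system
\begin{equation}
\dot x=X_u(x):=\sum_{i=1}^mu_iX_i(x),\qquad x\in\R^n,\ n\ge2, \label{sys}
\end{equation}
where the $X_i$ are $C^\infty$ and bounded measurable inputs produce no finite escape time. The input is held constant over periods of length $\tau>0$, which gives
\begin{equation}
x_{k+1}=\varphi_{u_k}(x_k),
\end{equation}
where $\varphi_u$ is the time-$\tau$ flow of $X_u$. In particular $\varphi_0$ is the identity and $\varphi_{-u}=\varphi_u^{-1}$. As in \cite{Alamir16}, $\bm x^{\bm u}_\ell(x)$ is the state obtained from $x$ after the first $\ell$ moves of $\bm u=(\bm u_1,\dots,\bm u_N)$.

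The inputs belong to a compact neighborhood $\mathbb U$ of $0\in\R^m$. At the sampling instants, the state must belong to the closure $\mathbb G$ of an open set $\mathbb O\ni0$. The unconstrained case is $\mathbb O=\R^n$.

\begin{hyp}\label{hypW}
The penalty $W:\mathbb O\to\R_+$ is {\em regular}: it is $C^2$, its sublevel sets are compact, $W(0)=0$, $\nabla^2W(0)$ is positive definite, and $\nabla W(x)\ne0$ for $x\neq0$.
\end{hyp}
One can take $W=\|x\|^2$ if $\mathbb O=\R^n$, and add a recentered convex barrier to handle convex constraints. We set $W=+\infty$ outside $\mathbb O$, which makes $W$ lower semicontinuous on $\R^n$.

The penalty is called {\em $N$-contractive} if for every compact $K\subset\mathbb O$ there is $\gamma\in(0,1)$ with the following property: for each $x\in K$, some $\bm u\in\mathbb U^N$ keeps the predicted states in $\mathbb O$ and achieves
\begin{equation}
\min_{1\le\ell\le N}W(\bm x^{\bm u}_\ell(x))\le\gamma W(x).
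\end{equation}
Stabilizability alone does not imply this property, contrary to a statement recalled in \cite{Alamir16} and in \cite[Proposition 1]{Polver}.

\begin{example}\label{ex1}
Take $\mathbb U=[-1,1]$ and
\[
\dot x=\frac{u\|x\|^2}{1+\|x\|^2}Hx,\qquad H=\begin{pmatrix}-1&4\\0&-1\end{pmatrix}.
\]
The input $u=1$ is globally stabilizing, with a quadratic Lyapunov function. For $\bar x=(2-\sqrt3,1)$, the function $\|e^{\sigma H}\bar x\|^2=e^{-2\sigma}[(\bar x_1+4\sigma)^2+1]$ has a strict local minimum at $\sigma=0$. For fixed $N$ and $\tau$, all states reached from $\varepsilon\bar x$ within $N$ steps are of the form $\varepsilon e^{\sigma H}\bar x$ with $\sigma=O(\varepsilon^2)$. Hence $\|x\|^2$ is not $N$-contractive for any $N$.
\end{example}

Write $[X,Y]=DY\,X-DX\,Y$ and $\ad_vY=[X_v,Y]$ for $v\in\R^m$. Nested brackets are denoted by
\[
X_{j_1\dots j_\ell i}:=[X_{j_1},[\dots[X_{j_\ell},X_i]\dots]].
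\]
The system has {\em degree at most $r$} if those of length $\ell+1\le r$ span $\R^n$ at every point. By the Jacobi identity, this is the usual degree of nonholonomy. We always take $r\ge2$.

The horizon will be governed by the number $\nu$ of blocks in the following condition, regardless of the order $d$.

\begin{hyp}\label{hypR}
There are integers $\nu,d\ge1$ such that, at every $x$, the vectors
\begin{equation}
\ad_{v_1}^{j_1}\cdots\ad_{v_\nu}^{j_\nu}X_w(x),\qquad j_1+\dots+j_\nu\le d, \label{blocks}
\end{equation}
with $j_i\ge0$ and $v_1,\dots,v_\nu,w\in\R^m$, span $\R^n$.
\end{hyp}

\begin{hyp}\label{hypL}
The stage cost $L:\R^n\times\mathbb U\to\R_+$ is continuous and is positive for $u\ne0$. For some $p>2d$ and some locally bounded function $C$, it satisfies $L(x,u)\le C(x)\|u\|^p$.
\end{hyp}
Examples are $\|u\|^p(1+L_0(x,u))$ with any continuous $L_0\ge0$, and $\exp(-1/\|u\|^2)$. The latter requires no knowledge of $d$.

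\section{The contractive formulation}\label{secform}
Given $\alpha>0$, let $\mathcal P(x)$ be the problem
\begin{align}
\min_{\bm u\in\mathbb U^N}\ &J(x,\bm u):=\sum_{\ell=1}^N\ell\,L(\bm x^{\bm u}_\ell(x),\bm u_\ell)+\alpha W(\bm x^{\bm u}_N(x))\nonumber\\
\mbox{under}\ &\ \bm x^{\bm u}_\ell(x)\in\mathbb G,\qquad\ell=1,\dots,N. \label{ocp}
\end{align}
Its value is denoted by $J^*(x)\in[0,+\infty]$. A finite value is attained, by compactness and lower semicontinuity. The MPC law applies the first move of any global minimizer. It involves neither an integer variable nor an internal state. The unweighted stage cost is denoted by
\[
\Phi(x,\bm u):=\sum_{\ell=1}^NL(\bm x^{\bm u}_\ell(x),\bm u_\ell).
\]
The first lemma estimates the decrease that small inputs can produce.

\begin{lemma}\label{lem1}
{\bf If} Assumptions \ref{hypW} and \ref{hypR} hold, $N\ge2\nu$ and $K\subset\mathbb O$ is compact, {\bf then} there are $a_0,c>0$ with the following property. For all $x\in K$ and $a\in(0,a_0]$, some $\bm u\in\mathbb U^N$ with $\|\bm u_\ell\|\le2a$ keeps the predicted states in $\mathbb O$ and achieves
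\begin{equation}
W(\bm x^{\bm u}_N(x))\le W(x)-c\,a^{2d}\|\nabla W(x)\|^2. \label{descent}
\end{equation}
Assumption \ref{hypR} is needed only at the points of $K$.
\end{lemma}
{\sc Proof}. Since zero moves can be appended, let $N=2\nu$. For $v=(v_1,\dots,v_\nu)\in\R^{m\nu}$ and $w\in\R^m$, let $e(x,v,w)$ be the final state produced by
\begin{equation}
\bm u=(v_1,\dots,v_\nu,\ w-v_\nu,\ -v_{\nu-1},\dots,-v_1). \label{loop}
\end{equation}
For $\nu=1$, this is the sequence $(v,w-v)$. Choose $a_0\le1$ so small that, for $x\in K$ and $\|v\|,\|w\|\le a_0$, these inputs lie in $\mathbb U$ and the predicted states lie in a fixed compact subset of $\mathbb O$.

The map $e$ is smooth and $e(x,v,0)=x$. Let $M(x,v):=\partial_we(x,v,0)$ and write $\varphi^*Y:=(D\varphi)^{-1}(Y\circ\varphi)$. Variation of constants along the perturbed move gives
\[
M(x,v)w=\tau\int_0^1\bigl(\varphi_{v_1}^*\cdots\varphi_{v_{\nu-1}}^*\varphi_{tv_\nu}^*X_w\bigr)(x)\,dt.
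\]
One has $\frac{d}{dt}\varphi_{tu}^*Y=\tau\varphi_{tu}^*\ad_uY$. Hence, in the Taylor expansion of $M(x,v)w$ at $v=0$, the term of degree $j_i$ in each $v_i$ is the vector (\ref{blocks}) multiplied by
\[
\frac{\tau^{1+j_1+\dots+j_\nu}}{j_1!\cdots j_{\nu-1}!\,(j_\nu+1)!}.
\]
For a unit vector $\xi$, let $T_{x,\xi}$ be the Taylor polynomial of degree $d$ of $v\mapsto\xi^TM(x,v)$. By Assumption \ref{hypR} it is not zero. By compactness, the largest modulus of its coefficients is bounded away from zero, uniformly in $x\in K$ and $\xi$. Replacing $v$ by $av$ multiplies each coefficient by at least $a^d$. All norms on polynomials of degree at most $d$ are equivalent, so there is $c_1>0$ such that
\[
\max_{\|v\|\le a}\|T_{x,\xi}(v)\|\ge2c_1a^d.
\]
The Taylor remainder is uniformly $O(a^{d+1})$. After reducing $a_0$, it follows that for all $x\in K$ and $a\le a_0$, there is $v$ with $\|v\|\le a$ such that
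\[
g:=M(x,v)^T\nabla W(x)\quad\mbox{satisfies}\quad\|g\|\ge c_1a^d\|\nabla W(x)\|.
\]
Since $W$ is $C^2$, a uniform constant $C_1>0$ gives
\[
W(e(x,v,w))\le W(x)+g^Tw+C_1\|w\|^2.
\]
The case $x=0$ is trivial. Otherwise take $w=-\varepsilon a^d\|\nabla W(x)\|\,g/\|g\|$, where $\varepsilon>0$ satisfies $\varepsilon\le c_1/(2C_1)$ and $\varepsilon\max_K\|\nabla W\|\le1$. Then $\|w\|\le a$, and (\ref{descent}) holds with $c=c_1\varepsilon/2$. $\hfill\Box$

\begin{corollary}\label{cor1}
Under Assumption \ref{hypR}, every regular penalty is $2\nu$-contractive, for every $\tau$ and every $\mathbb U$.
\end{corollary}
{\sc Proof}. Assumption \ref{hypW} gives $\lambda>0$ with $\|\nabla W\|^2\ge\lambda W$ on $K$. Apply (\ref{descent}) with $a=a_0$. $\hfill\Box$

\begin{rem}
Assumption 2 of \cite{Alamir16} also requires the predicted states to remain in the set on which contraction is assumed. This can be arranged on a compact set containing any given $K=\{W\le b\}$. Replace $\mathbb U$ by a centered ball so small that $N$-step trajectories from $K$ stay in $\mathbb O$, and let $\gamma$ be the resulting factor on $K$. Then add to $K$ all states that can be steered into $\{W\le\gamma b\}$ in $N$ such steps.
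\end{rem}

The next lemma shows that the optimizer cannot stall away from the origin.

\begin{lemma}\label{lem2}
Let Assumptions \ref{hypW}--\ref{hypL} hold and $N\ge2\nu$. Let $x^j$ be a sequence of states with $J^*(x^j)$ bounded, and let $\bm u^j$ be optimal for $\mathcal P(x^j)$. {\bf If} $\Phi(x^j,\bm u^j)\to0$, {\bf then} $x^j\to0$ and $J^*(x^j)\to0$.
\end{lemma}
{\sc Proof}. Let $x\in\mathbb O\setminus\{0\}$. The sequence given by Lemma \ref{lem1} satisfies
\[
J(x,\bm u)\le\alpha W(x)-\alpha c\,a^{2d}\|\nabla W(x)\|^2+O(a^p).
\]
Since $p>2d$, this is less than $\alpha W(x)$ for small $a$. The predicted states are in the open set $\mathbb O$, so near $x$ the same $\bm u$ is feasible and $J(\cdot,\bm u)$ is continuous. Therefore
\begin{equation}
\limsup_jJ^*(y^j)<\alpha W(x)\quad\mbox{whenever } y^j\to x. \label{strict}
\end{equation}
The final states $\bm x_N^{\bm u^j}(x^j)$ lie in a compact sublevel set of $W$. Any subsequence thus has a further subsequence along which they converge to some $\bar x\in\mathbb O$ and $\bm u^j$ converges to some $\bar{\bm u}$. The earlier states are recovered through the inverse flows, so they converge too. Since $\Phi\to0$ and $L$ is positive for nonzero inputs, $\bar{\bm u}=0$. Hence $x^j\to\bar x$ and $J^*(x^j)\to\alpha W(\bar x)$ along this subsequence. By (\ref{strict}), $\bar x=0$. $\hfill\Box$

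\begin{proposition}\label{prop1}
{\bf If} Assumptions \ref{hypW}--\ref{hypL} hold and $N\ge2\nu$, {\bf then} for all $\alpha$, $\tau$ and $\mathbb U$, the MPC law defined by (\ref{ocp}) is recursively feasible from every $x_0\in\mathbb O$. The origin is asymptotically stable for the closed loop, and $x_k\to0$ uniformly for $x_0$ in compact subsets of $\mathbb O$.
\end{proposition}
{\sc Proof}. The zero sequence gives $J^*(x_0)\le\alpha W(x_0)$. Let $\bm u^*$ be optimal at $x_k$. The sequence $(\bm u^*_2,\dots,\bm u^*_N,0)$ is feasible at $x_{k+1}$ and has the same final state. The weight of each remaining move drops by one, and the appended move costs nothing. Hence
\begin{equation}
J^*(x_{k+1})\le J^*(x_k)-\Phi(x_k,\bm u^*). \label{lyap}
\end{equation}
At an optimum $\Phi\le J^*$, so Lemma \ref{lem2} shows that $J^*(x)\to0$ implies $x\to0$. Together with $J^*(x_k)\le\alpha W(x_0)$, this proves Lyapunov stability. Lemma \ref{lem2} also shows that, for $0<\delta<b$, the optimal $\Phi$ is at least some $\eta>0$ on $\{\delta\le J^*\le b\}$. If $\alpha W(x_0)\le b$, then (\ref{lyap}) gives $J^*(x_k)<\delta$ for all $k>b/\eta$. This proves uniform convergence. $\hfill\Box$

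\section{Implementation with a two-step horizon}\label{secgains}
This section shows that Assumption \ref{hypR} can always be enforced with $\nu=1$ for a system of degree at most $r$. To this end, each $X_i$ is replaced by $\beta_iX_i$, where
\begin{equation}
\beta_i(x):=1+e^{-\|x\|^2}P_i(x) \label{gains}
\end{equation}
and $P=(P_1,\dots,P_m)$ belongs to the space $\mathbb P_d$ of polynomial maps of degree at most $d$. For small $P$, the gains are uniformly close to one and the admissible directions of motion are unchanged. The gains act in continuous time: if the MPC holds the value $u_i$, the actuator receives $\beta_i(x(t))u_i$. The physical input bounds are met by reducing $\mathbb U$.

Some notation is needed first. Fix $x$, a unit vector $\xi$, and a smooth input with Taylor series $u_j(t)\sim\sum_{s\ge1}c_{j,s}t^{s-1}$. Let $x(t)$ be the solution of (\ref{sys}) from $x$, and let
\begin{equation}
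\dot\psi=-DX_{u(t)}(x(t))^T\psi,\qquad\psi(0)=\xi. \label{adj}
\end{equation}
For each nested bracket $X_I$, the function $h_I(t):=\psi(t)^TX_I(x(t))$ satisfies $\dot h_I=\sum_ju_jh_{jI}$. Let $F_{i,S}(x,\xi,c)$ be the coefficient of $t^S$ in $h_i$. Then $F_{i,0}=\xi^TX_i(x)$, and repeated integration gives, for $S\ge1$,
\begin{equation}
F_{i,S}=\sum\xi^TX_{j_1\dots j_\ell i}(x)\,\rho(s_1,\dots,s_\ell)\prod_{a=1}^\ell c_{j_a,s_a}. \label{F}
\end{equation}
The sum runs over $\ell\ge1$, all indices $j_1,\dots,j_\ell$, and all positive integers with $s_1+\dots+s_\ell=S$, and
\[
\rho(s_1,\dots,s_\ell):=\frac1{s_1(s_1+s_2)\cdots(s_1+\dots+s_\ell)}.
\]
In particular, $F_{i,S}$ involves only the $c_{j,s}$ with $s\le S$.

\begin{lemma}\label{lem3}
Let $D:=2^r+r^2$ and $d:=2Dr^{2n}$. {\bf If} (\ref{sys}) has degree at most $r$, {\bf then} the set
\[
\Sigma:=\{(x,\xi,c)\ |\ F_{i,S}=0\mbox{ for all $i$ and all }0\le S\le d\}
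\]
is covered by finitely many submanifolds of $\R^n\times\mathbb S^{n-1}\times\R^{md}$ of codimension $2n$.
\end{lemma}
{\sc Proof}. Fix a point of $\Sigma$. Since $F_{i,0}=0$ for all $i$, there is a bracket with $\xi^TX_{j_1\dots j_\ell i}(x)\ne0$ and $1\le\ell<r$. Let $s_1,\dots,s_\ell$ be distinct positive integers with sum $S$. The only monomial of (\ref{F}) that contains all the variables $c_{j_a,s_a}$ is their product. The mixed derivative of $F_{i,S}$ with respect to these $\ell$ variables is therefore
\[
\Theta(s):=\sum_\pi\xi^TX_{j_{\pi(1)}\dots j_{\pi(\ell)}i}(x)\,\rho(s_{\pi(1)},\dots,s_{\pi(\ell)}),
\]
where $\pi$ runs over the permutations of $\{1,\dots,\ell\}$.

The rational function $\Theta$ is not zero. Indeed, put $s_a=T^a$ and let $T\to\infty$. Then $s_1\cdots s_\ell\,\rho(s_{\pi(1)},\dots,s_{\pi(\ell)})$ tends to $1$ if $\pi$ is the identity, and to $0$ otherwise.

Multiply $\Theta$ by all $2^\ell-1$ nonempty subset sums of the $s_a$, and by $\prod_{a<a'}(s_a-s_{a'})$. The result is a nonzero polynomial of degree less than $D$. It cannot vanish on a whole grid $\{S'+1,\dots,S'+D\}^\ell$, whatever the integer $S'\ge0$.

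Applying this fact $2n$ times gives integers
\[
0=S_0<S_1<\dots<S_{2n},\qquad S_b\le r(S_{b-1}+D),
\]
such that $F_{i,S_b}$ has a nonzero mixed derivative, at the fixed point, with respect to variables $c_{j,s}$ with $S_{b-1}<s\le S_b$. Since $S_{2n}\le d$, the function $F_{i,S_b}$ itself vanishes there. Take the derivatives one at a time. This produces a function $G_b$, equal to $F_{i,S_b}$ or to one of its derivatives, and one of these variables, say $y_b$, such that at the fixed point
\begin{equation}
G_b=0,\qquad\partial G_b/\partial y_b\ne0,\qquad b=1,\dots,2n. \label{strata}
\end{equation}
For $b'>b$, the function $G_b$ does not depend on $y_{b'}$. The matrix $(\partial G_b/\partial y_{b'})$ is thus triangular, and (\ref{strata}) defines a submanifold of codimension $2n$. Only finitely many systems of the form (\ref{strata}) can occur. $\hfill\Box$

The main result follows.

\begin{proposition}\label{prop2}
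{\bf Assume that} (\ref{sys}) has degree at most $r$, and let $d$ be as in Lemma \ref{lem3}. {\bf Then} for Lebesgue-almost every $P$ in a neighborhood of $0\in\mathbb P_d$, the system
\begin{equation}
\dot x=\sum_{i=1}^mu_i\,\beta_i(x)X_i(x) \label{sysb}
\end{equation}
satisfies Assumption \ref{hypR} with $\nu=1$. For each such $P$, each regular penalty, and all $\tau$ and $\mathbb U$:
\begin{enumerate}
\item the penalty is $2$-contractive for (\ref{sysb});
\item under Assumption \ref{hypL}, the conclusions of Proposition \ref{prop1} hold for (\ref{sysb}) with $N=2$ and any $\alpha>0$.
\end{enumerate}
\end{proposition}
{\sc Proof}. Restrict $P$ to an open neighborhood of $0$ on which $1/2\le\beta_i\le2$ on $\R^n$. Then (\ref{sysb}) has no finite escape time under bounded inputs.

Fix $v\in\R^m$ with no zero entry, and let $Y:=\sum_jv_j\beta_jX_j$. The trajectory of $Y$ from $x$ solves (\ref{sys}) with $u_j(t)=v_j\beta_j(x(t))$. Let $c(x,P)\in\R^{md}$ collect the first $d$ Taylor coefficients of this input. It is a smooth function of $(x,P)$.

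Where $Y(x)\ne0$, the derivative $\partial c/\partial P$ is onto. To see this, take a linear form $\omega$ with $\omega(Y(x))=1$, and add the polynomial $y\mapsto\theta\,[\omega(y-x)]^{s-1}$ to $P_j$, where $1\le s\le d$. The trajectory changes by $O(t^s)$. Hence $c_{j,s}$ changes by $\theta v_je^{-\|x\|^2}$, while all other $c_{j',s'}$ with $s'\le s$ are unchanged. These variations form an invertible triangular matrix.

The map $(x,\xi,P)\mapsto(x,\xi,c(x,P))$ is therefore a submersion on the open set where $Y(x)\ne0$. By Lemma \ref{lem3}, the preimage of $\Sigma$ in this set is covered by finitely many manifolds of dimension
\[
(2n-1)+\dim\mathbb P_d-2n<\dim\mathbb P_d.
\]
Its projection $Z_v$ onto $\mathbb P_d$ has measure zero.

Let $P\notin Z_v$ and $Y(x)\ne0$, and write $\ad_Y=[Y,\cdot]$. Suppose that a unit vector $\xi$ is orthogonal to $\ad_Y^S(\beta_iX_i)(x)$ for all $i$ and all $0\le S\le d$. Let $\tilde\psi$ solve $\dot{\tilde\psi}=-DY(x(t))^T\tilde\psi$ with $\tilde\psi(0)=\xi$, that is,
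\begin{equation}
\dot{\tilde\psi}=-DX_{u(t)}^T\tilde\psi-\sum_jv_j\,(\tilde\psi^TX_j)\nabla\beta_j. \label{adj2}
\end{equation}
The $S$-th derivative of $\tilde\psi^T\beta_iX_i$ at $t=0$ is $\xi^T\ad_Y^S(\beta_iX_i)(x)$. Hence $\tilde\psi^TX_i=O(t^{d+1})$ for all $i$. Comparing (\ref{adj2}) with (\ref{adj}) gives $\tilde\psi-\psi=O(t^{d+2})$, so that $h_i=O(t^{d+1})$ for all $i$. This means that $(x,\xi,c(x,P))\in\Sigma$, which contradicts $P\notin Z_v$. The vectors $\ad_Y^S(\beta_iX_i)(x)$ with $S\le d$ therefore span $\R^n$.

Finally, let $v$ run through a basis of $\R^m$ made of vectors with no zero entry, and take $P$ outside the $m$ null sets $Z_v$. At any $x$, some $X_i(x)$ is nonzero, since otherwise all brackets would vanish there. So $Y(x)\ne0$ for at least one basis vector. This proves Assumption \ref{hypR} for (\ref{sysb}) with $\nu=1$. The two conclusions follow from Corollary \ref{cor1} and Proposition \ref{prop1}. $\hfill\Box$

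For instance, if $\mathbb O=\R^n$, minimizing
\begin{equation}
e^{-1/\|\bm u_1\|^2}+2e^{-1/\|\bm u_2\|^2}+\|\bm x_2^{\bm u}(x)\|^2 \label{universal}
\end{equation}
over $\mathbb U^2$ and applying $\bm u_1$ globally asymptotically stabilizes every one of these systems. The cost is the same for all of them.

\section{Limits to horizon reduction}\label{seclimits}
This section examines whether one step could be enough, what is lost by keeping the original gains, and whether a drift could be allowed.

\begin{proposition}\label{prop3}
Let $m<n$, let $X_1(0),\dots,X_m(0)$ be independent, and fix $\tau$ and a regular penalty $W$. {\bf If} $\mathbb U$ is small enough, {\bf then} $W$ is not $1$-contractive.
\end{proposition}
{\sc Proof}. Let $X(x)$ be the matrix with columns $X_i(x)$. The map $x\mapsto X(x)^T\nabla W(x)$ vanishes at $0$, where its derivative has rank $m<n$. It thus vanishes at nonzero points arbitrarily close to $0$. At these points, $u=0$ is critical for $u\mapsto W(\varphi_u(x))$. The Hessian of this function at $(x,u)=(0,0)$ is $\tau^2X(0)^T\nabla^2W(0)X(0)$, which is positive definite. The function is therefore convex on a fixed ball for all small $x$, and $u=0$ minimizes it on that ball. $\hfill\Box$

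\begin{proposition}\label{prop4}
For $r\ge2$, the least $N$ such that every regular penalty is $N$-contractive, for all systems of degree at most $r$ and all $\tau$ and $\mathbb U$, is
\[
N^*(r)=\max\{2,\ 2r-4\}.
\]
More precisely:
\begin{enumerate}
\item Every system of degree at most $r$ satisfies Assumption \ref{hypR} with $\nu=\max\{1,r-2\}$ and $d=r-1$.
\item For each $r\ge4$, there is a polynomial system of degree at most $r$ with the following property. For all $\tau$ and $\mathbb U$, there are nonzero states arbitrarily close to $0$ from which $\|x\|^2$ cannot be decreased within $2r-5$ steps.
\end{enumerate}
\end{proposition}
{\sc Proof}. Item 1 is immediate for $r=2$, so let $r\ge3$. Nested brackets of length at most $r-1$ are already of the form (\ref{blocks}). For $a,b,c\in\R^m$, put
\begin{align*}
T(a,b,c)&:=(\ad_{a+b}^2-\ad_a^2-\ad_b^2)X_c\\
&\phantom{:}=(\ad_a\ad_b+\ad_b\ad_a)X_c.
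\end{align*}
The Jacobi identity gives
\[
3\ad_a\ad_bX_c=T(a,b,c)-T(a,c,b).
\]
In a nested bracket of length $r$, the innermost triple bracket is thus a linear combination of fields $\ad_v^2X_w$. These use one block, and the outer operators use $r-3$ more. This proves item 1.

Item 2 is proved in Appendix \ref{appA}. Item 1 and Corollary \ref{cor1} show that $N^*(r)$ steps suffice. They are necessary by item 2 if $r\ge4$, and by Proposition \ref{prop3}, applied to the nonholonomic integrator, if $r\in\{2,3\}$. $\hfill\Box$

The threshold also holds in closed loop. By Proposition \ref{prop1}, the formulation (\ref{ocp}) is stabilizing for $N\ge N^*(r)$. For $W=\|x\|^2$ and $N\le2r-5$, the states of item 2 are closed-loop equilibria, because the zero sequence is the unique minimizer there.

\begin{proposition}\label{prop5}
Consider $\dot x=X_0(x)+\sum_{i=1}^mu_iX_i(x)$ with analytic vector fields on $\mathbb O=\R^n$, $n\ge2$. The following are equivalent:
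\begin{enumerate}
\item For each regular $W$ and each $x\neq0$, there is $N$ such that, for all $\tau$ and $\mathbb U$, the penalty can be brought below $W(x)$ within $N$ steps.
\item $X_0\equiv0$, and the Lie algebra generated by $X_1,\dots,X_m$ spans $\R^n$ at every $x\ne0$.
\end{enumerate}
\end{proposition}
{\sc Proof}. The proof of item 1 of Proposition \ref{prop4} is pointwise. Hence 2 implies 1 by Lemma \ref{lem1} with $K=\{x\}$.

For the converse, we first construct, for any $x\ne0$, unit vector $\xi$ and $\Lambda\ge0$, a regular penalty such that near $x$
\begin{equation}
W(y)=W(x)+2\|x\|\xi^T(y-x)+(1+\Lambda)\|y-x\|^2. \label{germ}
\end{equation}
Choose a skew-symmetric matrix $R$ with $e^R\xi=x/\|x\|$. Let $\chi\ge0$ be smooth, equal to $1$ near $0$, and zero beyond $\|x\|/2$. The map
\[
\Psi(y):=x+e^{\chi(\|y-x\|)R}(y-x)
\]
rotates each sphere centered at $x$. It is a diffeomorphism and equals the identity near $0$ and near infinity. Hence $\|\Psi\|^2$ is regular, and it satisfies (\ref{germ}) with $\Lambda=0$. Now add $\Lambda\|y-x\|^2\chi(\|y-x\|/\delta)$. The gradient of this term is $O(\delta)$ and is supported near $x$, so for small $\delta$ no critical point is created.

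Suppose that $X_0(x)\ne0$ at some $x\neq0$, and take $\xi$ in the direction of $X_0(x)$. For small $\mathbb U$, the penalty increases along all trajectories in a neighborhood of $x$. Given $N$, a small $\tau$ confines the first $N$ steps to that neighborhood, so 1 fails. Thus 1 implies $X_0\equiv0$.

Suppose next that $X_0\equiv0$ and that the rank condition fails at some $x\ne0$. By Nagano's theorem \cite{Nagano}, a Lie algebra of analytic vector fields has an integral manifold through every point. Short trajectories from $x$ thus lie in an embedded submanifold of dimension less than $n$. Take $\xi$ normal to it at $x$. On this submanifold $\xi^T(y-x)=O(\|y-x\|^2)$, so for large $\Lambda$ the point $x$ is a local minimizer of (\ref{germ}) on it. Again 1 fails for small $\tau$. $\hfill\Box$

\section{Illustrative example}\label{secex}
Consider a tractor pulling $q\ge0$ trailers of unit length, hitched on the axles. Let $z\in\R^2$ be the position of the last body. Let $\theta_0,\dots,\theta_q\in\R$ be the headings, numbered from the last body to the tractor, and let $\delta_i:=\theta_i-\theta_{i-1}$. On $\R^{q+3}$, define
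\begin{align}
f_0&:=\cos\theta_0\,\partial_{z_1}+\sin\theta_0\,\partial_{z_2},\nonumber\\
f_i&:=\sin\delta_i\,\partial_{\theta_{i-1}}+\cos\delta_i\,f_{i-1},\quad i=1,\dots,q. \label{trailer}
\end{align}
The inputs are the speed and the turning rate of the tractor, so that $X_1=f_q$ and $X_2=\partial_{\theta_q}$.

\begin{proposition}\label{prop6}
For every $q$, this system satisfies Assumption \ref{hypR} with $\nu=1$ and some finite $d$.
\end{proposition}
{\sc Proof}. The argument is given in Appendix \ref{appB}.

The two-step problem (\ref{universal}), which has four unknowns, therefore globally asymptotically stabilizes the vehicle with its original gains. This holds for any number of trailers and includes the singular configurations, where the degree of nonholonomy can grow with $q$ like the Fibonacci numbers \cite{Jean}.

\section{Conclusion and future work}\label{secconc}
For driftless systems of bounded degree and regular penalties, the contraction horizon need not depend on the dimension, the penalty or the strength of the actuators. Two steps suffice for generic actuator gains, and the worst case over all systems of degree at most $r$ is exactly $\max\{2,2r-4\}$.

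These results concern the horizon only. The contraction factor may be very close to one, no closed-loop rate is claimed, and the nonconvex problem (\ref{ocp}) is assumed to be solved globally. Natural next questions are the least horizon that combines Lyapunov stability with an exponential rate, and the growth of the horizon under weak actuation when a recurrent drift is present.

\appendix
\section{Proof of item 2 of Proposition \ref{prop4}}\label{appA}
\underline{\sl The system}. Let $m:=r-1\ge3$. The state is $x=(y,A,\zeta)$, with $y\in\R^m$, $A=\sum_{a<b}A_{ab}\,e_a\wedge e_b$ and $\zeta\in\R$. In the exterior algebra of $\R^m$, put
\[
E:=(1+y)\wedge\sum_{j\ge0}\frac{A^{\wedge j}}{j!},
\]
and let the polynomial $\Pi(y,A)$ be the coefficient of $e_1\wedge\dots\wedge e_m$ in $E$. The system is
\begin{equation}
\dot y=u,\qquad\dot A=y\wedge u,\qquad\dot\zeta=\Pi(y,A)\,u_1. \label{hard}
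\end{equation}
It is triangular, so it has no finite escape time. Since $A$ is central and $y\wedge y=0$, differentiation gives
\begin{equation}
\dot E=E\wedge u. \label{Edot}
\end{equation}

\underline{\sl Its degree}. Regard vector fields as derivations. Modulo $\partial_\zeta$, one has $[X_a,X_b]=2\partial_{A_{ab}}$ for $a<b$, and all longer brackets vanish. Consider $Z:=[X_m,[\dots[X_2,X_1]\dots]]$, which has length $m\ge3$. Since $X_a\zeta=0$ for $a\ne1$,
\[
Z=(X_m\cdots X_2\Pi)\,\partial_\zeta,\qquad[X_1,Z]=(X_1X_m\cdots X_2\Pi)\,\partial_\zeta.
\]
By (\ref{Edot}), $X_aE=E\wedge e_a$. Hence
\[
X_1X_m\cdots X_2E=E\wedge e_1\wedge e_m\wedge\dots\wedge e_2=\pm e_1\wedge\dots\wedge e_m.
\]
Thus $[X_1,Z]=\pm\partial_\zeta$, and the degree is at most $m+1=r$.

\underline{\sl Trajectories}. Let $N:=2r-5=2m-3$. Shorter sequences are covered by appending zero moves. Start from $x=(0,0,\zeta_0)$ and apply $\bm u\in\mathbb U^N$. Let $V$ be the $m\times N$ matrix with columns $v_\ell:=\tau\bm u_\ell$. By (\ref{Edot}), during the $\ell$-th period,
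\[
E=(1+v_1)\wedge\dots\wedge(1+v_{\ell-1})\wedge(1+tv_\ell),\quad t\in[0,1].
\]
At all times, $\Pi$ is therefore a combination of the $m\times m$ minors of $V$ with coefficients in $[0,1]$. From now on $(y,A,\zeta)$ denotes the final state. It satisfies
\begin{align}
&y=\sum_iv_i,\qquad A=\sum_{i<j}v_i\wedge v_j,\nonumber\\
&|\zeta-\zeta_0|\le C_2\sum_{|I|=m}|\det V_I|, \label{minors}
\end{align}
where $V_I$ consists of the columns indexed by $I$, and $C_2$ depends only on $m$, $\tau$ and $\mathbb U$.

\underline{\sl The minors are of second order in $(y,A)$}. On $\R^{N+1}$, define the alternating form
\[
\Omega(b,b'):=\sum_{i<j}(b_ib'_j-b_jb'_i).
\]
It is nondegenerate. Indeed, a vector $b$ in its kernel satisfies $\sum_{j>i}b_j=\sum_{j<i}b_j$ for all $i$. Subtracting consecutive equations gives $b_{i+1}=-b_i$. As $N$ is odd, the equation for $i=1$ then gives $b_1=0$.

Let $R_1,\dots,R_m\in\R^{N+1}$ be the rows of $V$, each followed by a zero, and let $R_{m+1}$ be the last basis vector. Then
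\begin{equation}
\Omega(R_a,R_b)=A_{ab}\ \ (a<b\le m),\quad\Omega(R_a,R_{m+1})=y_a. \label{pair}
\end{equation}
We use the linear hard Lefschetz theorem \cite[Proposition 1.2.30]{Huybrechts}. For a nondegenerate alternating $2$-form $\Omega$ in dimension $2h$ and $0\le j\le h$, it states that exterior multiplication by $\Omega^{\wedge j}$ is a bijection from $(h-j)$-forms to $(h+j)$-forms.

Here $h=m-1\ge2$. Taking $j=2$ shows that every $(m+1)$-form equals $\Omega\wedge\Omega\wedge\eta$ for some form $\eta$. Now $\det V_I$ is the value at $(R_1,\dots,R_{m+1})$ of the coordinate $(m+1)$-form indexed by $I\cup\{N+1\}$. Consequently,
\[
\det V_I=(\Omega\wedge\Omega\wedge\eta_I)(R_1,\dots,R_{m+1})
\]
for a form $\eta_I$ that does not depend on $V$. Each term in the expansion of the right-hand side is a product of two of the quantities (\ref{pair}) and of a factor that is bounded for $\bm u\in\mathbb U^N$. With (\ref{minors}), this gives
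\[
|\zeta-\zeta_0|\le C_3\bigl(\|y\|^2+\|A\|^2\bigr),
\]
where $C_3>0$ depends neither on $\bm u$ nor on $\zeta_0$. Hence
\[
\|\bm x_N^{\bm u}(x)\|^2-\|x\|^2\ge(1-2C_3|\zeta_0|)\bigl(\|y\|^2+\|A\|^2\bigr),
\]
which is nonnegative whenever $|\zeta_0|\le1/(2C_3)$. $\hfill\Box$

\section{Proof of Proposition \ref{prop6}}\label{appB}
Apply the constant input $u=(1,0)$ from an arbitrary state $x$. All functions of time below are analytic. The speed of body $i$ is $\sigma_i:=\prod_{j>i}\cos\delta_j$, and
\begin{equation}
\dot\theta_{i-1}=\sigma_i\sin\delta_i,\qquad\sigma_{i-1}=\sigma_i\cos\delta_i,\qquad\dot\theta_q=0. \label{speeds}
\end{equation}
We first show that no $\sigma_i$ vanishes identically. Otherwise, let $i$ be the largest index with $\cos\delta_i\equiv0$. Then $\sigma_j\not\equiv0$ for $j\ge i$. The angle $\delta_i$ is constant, so $\dot\theta_i=\dot\theta_{i-1}=\pm\sigma_i$.

Suppose that $\dot\theta_j=\kappa\sigma_j$ for some $i\le j<q$ and some constant $\kappa\ne0$. By (\ref{speeds}), $\sin\delta_{j+1}=\kappa\cos\delta_{j+1}$. Thus $\delta_{j+1}$ is constant with nonzero sine, and $\dot\theta_{j+1}=\dot\theta_j=\sigma_{j+1}\sin\delta_{j+1}$. By induction, $\dot\theta_q$ is a nonzero multiple of $\sigma_q=1$, which contradicts (\ref{speeds}).

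Now let $\xi$ be orthogonal to $X_1(x)$ and to $\ad_u^jX_2(x)$ for all $j\ge0$, and let $\psi$ solve (\ref{adj}). The function $\psi^TX_1$ is constant, and all derivatives of $\psi^TX_2$ vanish at $t=0$. So $\psi$ annihilates $f_q$ and $\partial_{\theta_q}$ at all times.

Suppose that $\psi$ annihilates $f_i,\partial_{\theta_i},\dots,\partial_{\theta_q}$ at all times. The field $f_q-\sigma_if_i$ is a combination of $\partial_{\theta_i},\dots,\partial_{\theta_q}$. The $\theta_i$-component of (\ref{adj}) therefore reads
\[
0=\psi^T\frac{\partial f_q}{\partial\theta_i}=\sigma_i\,\psi^T\frac{\partial f_i}{\partial\theta_i}.
\]
Since $\sigma_i\not\equiv0$, analyticity shows that $\psi$ annihilates $\partial f_i/\partial\theta_i$. For $i\ge1$, (\ref{trailer}) shows that $f_i$ and $\partial f_i/\partial\theta_i$ span the same plane as $f_{i-1}$ and $\partial_{\theta_{i-1}}$, so the induction continues. For $i=0$, they span the plane of $\partial_{z_1}$ and $\partial_{z_2}$. Hence $\xi=0$.

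At each $x$, the vectors (\ref{blocks}) with $\nu=1$ thus span $\R^{q+3}$ for some finite $d$, and the same $d$ works near $x$. The fields are independent of $z$ and periodic in the angles, so compactness gives a single $d$ valid everywhere. $\hfill\Box$

\end{document}
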